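# THE CONVERGENCE RATE OF SEMIDEFINITE RELAXATIONS FOR TIME-OPTIMAL BANG-BANG CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moment–sum-of-squares relaxations that give global lower bounds for the minimal time between two states. The system is autonomous and polynomial, the control appears linearly, the state set is compact, and the control set is, for instance, a polytope or a ball. We show that the relaxation of order $d$ is as accurate as the quadratic penalty method with any parameter $\Lambda\ge1$, up to $O(\Lambda/d^2)$. For inactive state constraints this gives an error $O(d^{-2})$, in every dimension, whenever the minimum time function has a proximal subgradient at the given endpoints. This is the case for a unique optimal bang-bang control that satisfies the second order conditions of Maurer and Osmolovskii with one normal multiplier. Conversely, under a rank condition and a controllability condition, a single regular switching point forces an error of at least $c(d\log d)^{-2}$. If the rank condition holds on both sides of that point, the lower bound is $cd^{-2}$. For a terminal cost with fixed final time and redundant state constraints, the error is $O(d^{-2})$ for almost every initial state and horizon, with no assumption on the optimal controls.

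**Key words.** optimal bang-bang control, global optimality, moment–sum-of-squares hierarchy, convergence rate, second order sufficient conditions

**AMS subject classifications.** 49K15, 49K30, 49M20, 90C22, 41A17

## 1. Introduction.

Second order sufficient conditions (SSC) for bang-bang controls have been derived by Milyutin and Osmolovskii [14] and by Agrachev, Stefani, and Zezza [2]; cf. also Agrachev and Motta [1]. Maurer and Osmolovskii [13] turned them into a numerical test for time-optimal problems. Such conditions certify a *local* minimum. To exclude faster trajectories far from the computed one, one needs lower bounds for the minimal time $T$. These are supplied by subsolutions of the Hamilton–Jacobi equation; cf. Vinter [19]. For polynomial systems, which include all three examples in [13], Lasserre, Henrion, Prieur, and Trélat [10] compute polynomial subsolutions by semidefinite programming. They obtain lower bounds $T_d$ that converge to $T$ as the order $d$ grows.

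Much less is known about the speed of convergence. Korda, Henrion, and Jones [9] proved an error bound of order $1/\log\log d$ for a discounted infinite horizon problem. Schlosser, Tacchi, and Lazarev [16] improved it by means of the effective Positivstellensatz of Baldi and Mourrain [3]. Both papers first approximate the value function by a polynomial and then certify a polynomial inequality. The first step suffers from the nonsmoothness of the value function, and the second from exponents that depend on the dimension. We know of no earlier lower bound for the error in optimal control. In static optimization on spheres, balls, and cubes, on the other hand, suitable hierarchies have the error $O(d^{-2})$; cf. Fang and Fawzi [7], Slot [17], and Laurent and Slot [12].

Our aim is to determine the rate for autonomous polynomial systems with control appearing linearly, under the standing assumptions (A1), (A2) of section 2. The basic result, Theorem 3.4, needs no further hypothesis. It states that
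$$T_d\ \ge\ T^\Lambda-C\Lambda d^{-2},$$
where $T^\Lambda$ is the value of the problem with quadratically penalized constraints. If the state constraints are inactive, and the optimal control is unique and satisfies the SSC of [13] with one normal multiplier, it follows that $T-T_d=O(d^{-2})$.

The same SSC contain the obstruction to faster convergence. They require that the switching function cross zero with a nonzero slope, $D^k(H)>0$. Under rank and controllability conditions we show that this inequality forces $T-T_d\ge c(d\log d)^{-2}$. Under a two-sided rank condition it forces $T-T_d\ge cd^{-2}$.

The upper bound has two main tools. The first is a subsolution, built from the forward and the backward value function, whose gradient can oscillate only where the Hamilton–Jacobi inequality is strict. Strict subsolutions, and the regularity of a function squeezed between a semiconvex and a semiconcave one, are familiar from weak KAM theory; cf. Fathi and Siconolfi [8] and Bernard [4]. The second tool is a positivity certificate of fixed degree that depends on two base points. We average it against squared kernels, in the spirit of [7, 12, 17]. This produces the polynomial and its certificate in one step. The lower bound uses growth inequalities for polynomials, as Stengle [18] did for a static problem.

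Section 2 introduces the problem, its relaxations, and the penalized problem. Section 3 proves the upper bounds, including a result for terminal costs. Section 4 treats bang-bang controls and proves the lower bounds. Section 5 discusses three examples.

## 2. Time-optimal control problems with polynomial data.

**2.1. Statement of the problem.** Let $x(t)\in\mathbb R^n$ be the state and $u(t)$ the measurable control. The problem is to minimize the final time $\tau$ subject to
$$\dot x=f(x,u)=a(x)+B(x)u,\qquad u(t)\in U, \tag{2.1}$$
$$x(0)=x^0,\qquad x(\tau)=x^1,\qquad x(t)\in X. \tag{2.2}$$
Here $f$ is a nonconstant polynomial map, and
$$X=\{x\mid g_i(x)\ge0\ \ \forall i\},\qquad U=\{u\mid e_j(u)\ge0\ \ \forall j\}$$
are compact sets described by finitely many polynomials. The set $U$ is convex. A *trajectory* is any solution of (2.1) on an interval $[0,\tau]$ with $\tau\ge0$.

Let $\mathcal T(y^0,y^1)\in[0,\infty]$ be the minimal time from $y^0$ to $y^1$ within $X$. We assume that $x^0\ne x^1$ and that $T:=\mathcal T(x^0,x^1)$ is finite. The state constraints are called *inactive* if every optimal trajectory lies in the interior of $X$. Gradients and multipliers are row vectors. The letters $c,C$ denote positive constants that may change from line to line.

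**2.2. Semidefinite relaxations.** Let $\mathcal M_d$ be the cone of all polynomials
$$s_0+\sum_i s_ig_i+\sum_j s_j'e_j,$$
where $s_0,s_i,s_j'$ are sums of squares of polynomials in $(x,u)$ and each term has degree at most $2d$. The following assumptions are made throughout.

**(A1)** For some $\rho>0$, the polynomials $\rho^2-|x|^2$ and $\rho^2-|u|^2$ belong to $\mathcal M_1$.

**(A2)** For some $d_0$, every affine function of $u$ that is nonnegative on $U$ belongs to $\mathcal M_{d_0}$.

Assumption (A1) can always be arranged by adding two redundant constraints. By the Farkas lemma, (A2) holds for a polytope described by linear inequalities. It also holds for the ball $1-|u|^2\ge0$ and the box $1-u_j^2\ge0$, since $2-2\langle v,u\rangle=|u-v|^2+1-|u|^2$ for a unit vector $v$.

A $C^1$ function $\varphi$ is a *subsolution* if $\varphi_xf\le1$ on $X\times U$. Integration along trajectories gives
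$$\varphi(y^1)-\varphi(y^0)\le\mathcal T(y^0,y^1). \tag{2.3}$$
For $d\ge2$ with $2d$ at least the degrees of the data, the relaxation of order $d$ is
$$T_d=\sup\big\{\varphi(x^1)-\varphi(x^0)\ \big|\ \varphi\in\mathbb R[x],\ \deg\varphi\le2d+1-\deg f,\ \ 1-\varphi_xf\in\mathcal M_d\big\}. \tag{2.4}$$
This is the sum-of-squares side of the time-homogeneous hierarchy in [10]. Clearly $0\le T_d\le T_{d+1}\le T$.

For a polynomial or power series $P=\sum P_\nu w^\nu$ in $w=(x,u)$ we put
$$\|P\|=\sum|P_\nu|\rho^{|\nu|}.$$
This norm is submultiplicative and bounds $|P|$ on $X\times U$. The next fact is standard; cf. [11].

LEMMA 2.1. *If $\deg P\le2d$, then $\|P\|\pm P\in\mathcal M_d$.*

*Proof.* Put $z=w/\rho$. Then $1-z_i^2\in\mathcal M_1$ by (A1). The identity $1-z_i^2z^{2\mu}=(1-z^{2\mu})+z^{2\mu}(1-z_i^2)$ shows that $1-z^{2\mu}\in\mathcal M_d$ for $|\mu|\le d$. Every monomial of degree at most $2d$ is a product $z^\mu z^\nu$ with $|\mu|,|\nu|\le d$, and
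$$2\pm2z^\mu z^\nu=(z^\mu\pm z^\nu)^2+(1-z^{2\mu})+(1-z^{2\nu}).\qquad\square$$

In particular, $1$ is an interior point of $\mathcal M_d$. By conic duality, the moment relaxation dual to (2.4) has the same value $T_d$.

**2.3. Penalized problem.** Let $g^-$ be the vector with components $\max(-g_i,0)$. For row vectors $p^0,p^1$ and $\Lambda\ge\max(1,|p^0|^2,|p^1|^2)$, put
$$h_i(y)=p^i(y-x^i)+\Lambda|y-x^i|^2,\qquad i=0,1, \tag{2.5}$$
$$J_\Lambda=h_0(x(0))+\int_0^\tau\big(1+\Lambda|g^-(x(t))|^2\big)\,dt+h_1(x(\tau)).$$
Denote by $T^\Lambda=T^\Lambda(p^0,p^1)$ the infimum of $J_\Lambda$ over all trajectories in $\mathbb R^n$. We have $h_i\ge-\frac14$ and $-\frac12\le T^\Lambda\le T$.

LEMMA 2.2. *Fix $p^0,p^1$, and let $\Lambda_j\to\infty$. Any sequence of trajectories $(x_j,u_j)$ on $[0,\tau_j]$ with $J_{\Lambda_j}\le T$ has a subsequence such that $\tau_j\to T$, $x_j\to x$ uniformly, and $u_j\to u$ weakly, where $(x,u)$ is optimal for* (2.1), (2.2).

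Here the trajectories are prolonged by a constant control where necessary.

*Proof.* The bound on the cost gives $\tau_j\le T+o(1)$, $x_j(0)\to x^0$, $x_j(\tau_j)\to x^1$, and $\int|g^-(x_j)|^2dt\to0$. On a shell $\varepsilon\le\operatorname{dist}(x,X)\le2\varepsilon$, the function $|g^-|$ is bounded away from zero and the speed is bounded. Hence $x_j$ does not cross this shell for large $j$. Since $f$ is affine in $u$ and $U$ is convex, a subsequence converges to a solution of (2.1), (2.2). Its final time is at most $T$, so it is optimal. $\square$

## 3. Upper bounds for the relaxation error.

We call a function $\tilde F(y,u)$ *tame* if it is affine in $u$ and its coefficients are $C^2$ functions on $\mathbb R^n$ that are bounded together with their first and second derivatives.

**3.1. A two-sided subsolution.** Smoothing a Lipschitz subsolution at the scale $1/d$ produces in general an error of order $1/d$, which comes from the oscillation of its gradient. The subsolution constructed next has enough slack to pay for this oscillation.

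PROPOSITION 3.1. *Let $\tilde f$ be a tame vector field, and let $M,\Lambda\ge1$. Let $\ell\ge1$ and $h_0,h_1\ge-M/2$ be functions on $\mathbb R^n$ with $\Lambda$-Lipschitz gradients, and let $|\ell_x|\le\Lambda$. Suppose that $|c_*|\le M/2$ and that*
$$h_0(x(0))+\int_0^\tau\ell(x(t))\,dt+h_1(x(\tau))\ge c_* \tag{3.1}$$
*for all trajectories of $\tilde f$. Then there exist a Lipschitz function $\varphi$ with*
$$|\varphi|\le M,\qquad c_*-h_1\le\varphi\le h_0, \tag{3.2}$$
*and a continuous function $\delta:\mathbb R^n\to[0,1]$ such that, for all $y,y'$ in a set of full measure and all $u\in U$,*
$$\varphi_x(y)\tilde f(y,u)\le\ell(y)-\delta(y), \tag{3.3}$$
$$|\varphi_x(y)|\le L,\qquad|\varphi_x(y)-\varphi_x(y')|^2\le L\big(\delta(y)+\delta(y')\big)+L^2|y-y'|^2. \tag{3.4}$$
*Here $L=C\Lambda$, and $C$ depends only on $\tilde f$, $U$, and $M$.*

*Proof.* Define the forward and backward value functions
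$$V_0(y)=\inf_{x(\tau)=y}\Big(h_0(x(0))+\int_0^\tau\ell\,dt\Big),\qquad V_1(y)=\inf_{x(0)=y}\Big(\int_0^\tau\ell\,dt+h_1(x(\tau))\Big),$$
where $\tau\ge0$ is free. Put
$$\varphi_0=\min(M,V_0),\qquad\varphi_1=\max(-M,c_*-V_1).$$
We have $V_0+V_1\ge c_*$ by (3.1), and $-M/2\le V_i\le h_i$. Therefore
$$-M\le\varphi_1\le\varphi_0\le M,\qquad c_*-h_1\le\varphi_1,\qquad\varphi_0\le h_0.$$

We first show that
$$\varphi_0(y+v)+\varphi_0(y-v)-2\varphi_0(y)\le C\Lambda|v|^2\qquad\forall\,y,v. \tag{3.5}$$
This is clear if $\varphi_0(y)=M$. Otherwise, take a trajectory ending at $y$ with cost less than $M$. Its duration is at most $2M$. At its initial point we have $|h_{0,x}|^2\le2\Lambda(h_0+M/2)\le3\Lambda M$. Use the same control backward from $y\pm v$. The flow has bounded first and second derivatives for times up to $2M$, so the second difference of the three costs is at most $C\Lambda|v|^2$. Taking the infimum proves (3.5).

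The same argument applies to $-\varphi_1$. Thus the bounded functions $\varphi_0$ and $-\varphi_1$ are semiconcave and, in particular, locally Lipschitz; cf. [5]. At a point $y$ where both are differentiable, their gradients $q_0,q_1$ satisfy
$$\begin{aligned}\varphi_0(y+v)&\le\varphi_0(y)+q_0v+K|v|^2,\\ \varphi_1(y+v)&\ge\varphi_1(y)+q_1v-K|v|^2,\end{aligned}\qquad K=C\Lambda. \tag{3.6}$$
Along a trajectory, each $\varphi_i$ increases by at most $\int\ell\,dt$. Hence
$$q_i\tilde f(y,u)\le\ell(y)\qquad\forall\,u\in U,\quad i=0,1. \tag{3.7}$$

Now define
$$\varphi=\frac{\varphi_0+\varphi_1}{2}-\frac{\varphi_0^2-\varphi_1^2}{4M},\qquad\Gamma=\varphi_0-\varphi_1,\qquad\delta=\frac{\Gamma}{2M}.$$
Since $|\varphi_0+\varphi_1|\le2M$, we have $\varphi_1\le\varphi\le\varphi_0$, which gives (3.2). Moreover,
$$\varphi_x=\frac{M-\varphi_0}{2M}\,q_0+\frac{M+\varphi_1}{2M}\,q_1. \tag{3.8}$$
The two coefficients are nonnegative and their sum is $1-\delta$. Thus (3.7) and $\ell\ge1$ imply (3.3).

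It remains to prove (3.4). Combining (3.6) with $\varphi_1\le\varphi_0$ and $|\varphi_0|\le M$, and minimizing over $v$, we get
$$|q_0-q_1|^2\le8K\Gamma(y),\qquad|q_0|^2\le8KM. \tag{3.9}$$
From (3.6), (3.9), and $\varphi_1\le\varphi_0$ it follows that
$$|\varphi_0(z)-\varphi_0(y)-q_0(y)(z-y)|\le2\Gamma(y)+3K|z-y|^2\qquad\forall\,z.$$
Compare the two affine approximations based at $y$ and $y'$ on the ball $|z-y|\le r$, where $r\ge|y-y'|$. This gives
$$r\,|q_0(y)-q_0(y')|\le2\Gamma(y)+2\Gamma(y')+15Kr^2.$$
The choice $r^2=|y-y'|^2+(\Gamma(y)+\Gamma(y'))/K$ proves (3.4) for $q_0$ in place of $\varphi_x$. Finally, (3.8) and (3.9) yield $|\varphi_x-q_0|\le|q_1-q_0|+\delta|q_0|\le C\sqrt{\Lambda\delta}$. $\square$

**3.2. A certificate with two base points.** In this subsection, $y$ and $y'$ are parameters, and all polynomials are in the variables $(x,u)$.

PROPOSITION 3.2. *Let $F(x,u)$ be a column vector of polynomials that are affine in $u$. Let $\tilde F$ be tame and equal to $F$ for $|x|\le2\rho$. Let $q(y)$ and $\delta(y)\ge0$ be measurable. Suppose that, for all $y,y'$ in a set of full measure,*
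$$q(y)\tilde F(y,u)\ge\delta(y)\qquad\forall\,u\in U, \tag{3.10}$$
$$|q(y)|\le L,\qquad|q(y)-q(y')|^2\le L\big(\delta(y)+\delta(y')\big)+L^2|y-y'|^2. \tag{3.11}$$
*Put $b(y,u)=q(y)\tilde F_x(y,u)$. There are $C_1$ and $d_1$, independent of $q,\delta,L$, such that for these $y,y'$ the polynomial*
$$\pi_{y,y'}=q(y)F(x,u)+\tfrac12\big(\delta(y')-\delta(y)\big)-b(y',u)(x-y)+C_1L\big(|x-y|^2+|x-y'|^2\big) \tag{3.12}$$
*belongs to $\mathcal M_{d_1}$.*

*Proof.* Take $d_1=\max(d_0,\deg F+2)$, and write $P\succeq P'$ if $P-P'\in\mathcal M_{d_1}$. If $\|P\|\le1$, $\deg P\le2d_1-2$, and $G,G'$ are affine, then Lemma 2.1 gives
$$G^2+G'^2+2PGG'=\tfrac12(1+P)(G+G')^2+\tfrac12(1-P)(G-G')^2\succeq0. \tag{3.13}$$
Introduce the remainder $R=F(x,u)-\tilde F(y,u)-\tilde F_x(y,u)(x-y)$. The first three terms of (3.12) can be rearranged as
$$\Big[q(y)\tilde F(y,u)-\delta(y)\Big]+\Big[q(y)R\Big]+\Big[\tfrac12\big(\delta(y)+\delta(y')\big)+\big(b(y,u)-b(y',u)\big)(x-y)\Big].$$
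The first bracket is $\succeq0$ by (3.10) and (A2).

We claim that the second bracket is $\succeq-CL|x-y|^2$. For $|y|\le2\rho$, Taylor's formula gives $R=\sum(x_i-y_i)(x_j-y_j)R_{ij}$ with polynomials $R_{ij}$ of bounded norm, and (3.13) applies. For $|y|>2\rho$ we have $\|q(y)R\|\le CL|y|^2$, while
$$|x-y|^2=2|x-y/2|^2+(\rho^2-|x|^2)+\tfrac12|y|^2-\rho^2\succeq\tfrac14|y|^2.$$
In this case the claim follows from Lemma 2.1.

By (3.11), each component of $b(y,u)-b(y',u)$ has norm at most $\omega$, where
$$\omega^2=C_2L\big(\delta(y)+\delta(y')+L|y-y'|^2\big).$$
Apply (3.13) to each component divided by $\omega$, with $G=\omega/\sqrt\mu$, $G'=\sqrt\mu\,(x_i-y_i)$, and $\mu=nC_2L$. (If $\omega=0$, these components vanish.) The third bracket is then
$$\succeq-\tfrac12L|y-y'|^2-\tfrac12\mu|x-y|^2.$$
The identity $2|x-y|^2+2|x-y'|^2-|y-y'|^2=|2x-y-y'|^2$ completes the proof. $\square$

**3.3. Averaging the certificates.** Fix a real even function $\kappa$ on $\mathbb R$ with $\int\kappa^2=1$ whose Fourier transform is smooth and supported in $(-1,1)$. It extends to an entire function with $|\kappa(z)|\le C_j(1+|z|)^{-j}e^{|\operatorname{Im}z|}$ for every $j$. For an integer $N\ge1$ put
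$$\kappa_y(x)=N^{n/2}\prod_{i=1}^n\kappa\big(N(x_i-y_i)\big),\qquad\phi^N(x)=\int\kappa_y(x)^2\phi(y)\,dy.$$
With a constant $c_0$ we have
$$\int\kappa_y(x)^2dy=1,\qquad\int\kappa_y(x)^2(x-y)\,dy=0,\qquad\int\kappa_y(x)^2|x-y|^2dy=\frac{c_0}{N^2}. \tag{3.14}$$
Distances in the next statement refer to the norm $\|\cdot\|$.

PROPOSITION 3.3. *There are an integer $A$ and a constant $C$, independent of $N,L$ and of the measurable functions $\phi,\lambda,q,\delta$, with the following properties.*

(a) *If $|\phi|\le L$, then some polynomial $\hat\phi$ of degree at most $AN$ satisfies $\|\hat\phi-\phi^N\|+\|\hat\phi_x-(\phi^N)_x\|\le CLe^{-N}$.*

(b) *If $0\le\lambda\le L$, then $\operatorname{dist}(\lambda^Ng_i,\mathcal M_{AN})\le CLe^{-N}$.*

(c) *Under the assumptions of Proposition* 3.2, $\operatorname{dist}(q^NF+CLN^{-2},\mathcal M_{AN})\le CLe^{-N}$.

*Proof.* Suppose that an entire function is bounded by $S$ on the complex polydisc $|x_i|\le2\rho$. By Cauchy's inequalities, its norm is at most $2^nS$. Its Taylor remainder beyond degree $m$, and the gradient of that remainder, have norm at most $CS(2/3)^m$. On this polydisc,
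$$|\kappa_y(x)|\le Ce^{CN}(1+|y|)^{-n-3},\qquad|\phi^N(x)|\le CLe^{CN}.$$
Taking for $m$ a large multiple of $N$ proves (a).

For (c), we integrate (3.12). Its second term has mean zero by symmetry, and its third term has mean zero by (3.14). Hence
$$\iint\kappa_y^2\kappa_{y'}^2\,\pi_{y,y'}\,dy\,dy'=q^NF+2c_0C_1LN^{-2}.$$
Replace $\kappa_y$ and $\kappa_{y'}$ by their Taylor polynomials of degree $m$ in $x$. The integrand then belongs to $\mathcal M_{2m+d_1}$, and the integral belongs to the closure of this cone. Since $\|\pi_{y,y'}\|\le CL(1+|y|+|y'|)^2$, the replacement changes the integral by at most $CLe^{CN}(2/3)^m$ in norm. Again we take for $m$ a large multiple of $N$.

The same argument applied to $\int\kappa_y^2\lambda(y)g_i\,dy$ proves (b). $\square$

**3.4. The basic estimate.** We can now compare the relaxations with the penalized problem.

THEOREM 3.4. *Assume* (A1) *and* (A2). *There is a constant $C$, depending only on $f$, the descriptions of $X$ and $U$, and an upper bound for $T$, such that*
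$$T_d\ge T^\Lambda(p^0,p^1)-\frac{C\Lambda}{d^2} \tag{3.15}$$
*for every order $d$, all $p^0,p^1$, and all $\Lambda\ge\max(1,|p^0|^2,|p^1|^2)$.*

*Proof.* Choose a smooth function $\chi:\mathbb R^n\to[0,1]$ with compact support that equals $1$ for $|x|\le2\rho$. Put
$$\tilde f=\chi^2f,\qquad\ell=1+\Lambda\chi^2|g^-|^2.$$
A trajectory of $\tilde f$ is either constant or a trajectory of $f$ with the time element $\chi^2dt$. Since $\ell\ge\chi^2(1+\Lambda|g^-|^2)$, inequality (3.1) holds with $c_*=T^\Lambda$ and the functions (2.5). Apply Proposition 3.1 with $M=2T+2$ and with $C\Lambda$ in place of $\Lambda$. We obtain $\varphi$ and $\delta$.

Next put $\lambda_i=\Lambda\chi g_i^-$ and
$$F=\begin{pmatrix}1\\-f\\-g\end{pmatrix},\qquad\tilde F=\begin{pmatrix}1\\-\chi^2f\\-\chi g\end{pmatrix},\qquad q=(1,\varphi_x,\lambda).$$
Then $q\tilde F=\ell-\varphi_x\tilde f\ge\delta$. The function $\lambda$ is bounded and Lipschitz with constants $C\Lambda$, so (3.11) holds with $L=C\Lambda$. Since convolution commutes with differentiation,
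$$1-(\varphi^N)_xf=q^NF+\sum_i\lambda_i^Ng_i.$$
By Proposition 3.3, there is a polynomial $\hat\varphi$ of degree at most $AN$ such that $1+C\Lambda N^{-2}-\hat\varphi_xf$ lies within $C\Lambda e^{-N}$ of $\mathcal M_{AN}$.

Let $N$ be the largest integer with $AN+\deg f\le d$. We may assume that $N\ge1$, because for bounded $d$ the estimate follows from $T_d\ge0$. Lemma 2.1 absorbs the exponentially small error, and we get
$$1+\varepsilon-\hat\varphi_xf\in\mathcal M_d,\qquad\varepsilon=C\Lambda N^{-2}.$$
Thus $\hat\varphi/(1+\varepsilon)$ is feasible in (2.4). By (3.2) and (3.14),
$$\varphi^N(x^0)\le c_0\Lambda N^{-2},\qquad\varphi^N(x^1)\ge T^\Lambda-c_0\Lambda N^{-2}.$$
Hence $(1+\varepsilon)T_d\ge T^\Lambda-C\Lambda N^{-2}$. Since $T_d\le T$, this proves (3.15). $\square$

Lemma 2.2 gives $T^\Lambda\to T$, so (3.15) contains the convergence $T_d\to T$. It also turns any one-sided sensitivity estimate into a rate.

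COROLLARY 3.5. (a) *Let the state constraints be inactive, and let $0<\gamma\le2$. Suppose that for some $p^0,p^1$ and all $(y^0,y^1)$ near $(x^0,x^1)$,*
$$\mathcal T(y^0,y^1)+p^0(y^0-x^0)+p^1(y^1-x^1)\ge T-Cr^\gamma, \tag{3.16}$$
*where $r^2=|y^0-x^0|^2+|y^1-x^1|^2$. Then $T-T_d=O(d^{-\gamma})$.*

(b) *Let the state constraints be arbitrary, and let $0<\gamma\le1$. Suppose that, for all small $\varepsilon\ge0$, every trajectory with $g_i\ge-\varepsilon$ and endpoints within $\varepsilon$ of $x^0,x^1$ has duration at least $T-C\varepsilon^\gamma$. Then $T-T_d=O(d^{-2\gamma/3})$.*

For $\gamma=2$, condition (3.16) says that $\mathcal T$ has a proximal subgradient at $(x^0,x^1)$. For $\gamma=1$, it holds wherever $\mathcal T$ is locally Lipschitz. No smoothness is required along the trajectory.

*Proof.* (a) By Lemma 2.2, for large $\Lambda$ every trajectory with $J_\Lambda\le T$ lies in $X$ and has its endpoints near $x^0,x^1$. Hence $T^\Lambda\ge T-\sup_r(Cr^\gamma-\Lambda r^2)$. Take $\Lambda=\Lambda_0d^{2-\gamma}$ with $\Lambda_0$ large. The expression under the supremum is nonpositive for $r\ge1/d$ and at most $Cd^{-\gamma}$ otherwise. Now apply (3.15).

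(b) Take $p^0=p^1=0$. For large $\Lambda$, trajectories with $J_\Lambda\le T$ have bounded speed, duration close to $T$, and a small maximal constraint violation $\varepsilon$. Their penalty terms are therefore at least $c\Lambda\varepsilon^3$. Thus $T^\Lambda\ge T-\sup_\varepsilon(C\varepsilon^\gamma-c\Lambda\varepsilon^3)$. Take $\Lambda=d^{2-2\gamma/3}$. $\square$

**3.5. Case of a terminal cost.** For a free right endpoint, the analogue of (3.16) with $\gamma=2$ holds almost everywhere. In this subsection only, $T$ is a fixed horizon. Let $\mathcal D$ be the set of pairs $(T,x^0)$ with $T>0$ such that all trajectories from $x^0$ remain in $X$ on $[0,T]$.

For a polynomial $h$, let $J$ be the minimum of $h(x(T))$. Define $\mathcal M_d'$ like $\mathcal M_d$, but in the variables $(t,x,u)$ and with the additional constraint $t(T-t)\ge0$. The relaxation from [10] is
$$J_d=\sup\big\{v(0,x^0)\ \big|\ \deg v\le2d+1-\deg f,\ \ v_t+v_xf\in\mathcal M_d',\ \ h-v(T,\cdot)\in\mathcal M_d\big\}\le J.$$

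THEOREM 3.6. *Assume* (A1) *and* (A2). *Then $J-J_d=O(d^{-2})$ for almost every $(T,x^0)\in\mathcal D$.*

*Proof.* It suffices to consider $T\le\bar T$ for a fixed $\bar T$. Since $T^2-t^2=2t(T-t)+(T-t)^2$, assumption (A1) holds for the state $(t,x)$ with the radius $\rho'=\rho+\bar T$. Let $\chi(x)$ be a cutoff function equal to $1$ for $|x|\le2\rho'$.

Let $V(\tau,y)$ be the minimum of $(\chi h)(x(\tau))$ over the trajectories of $\chi f$ starting at $y$. Then $V$ is bounded and $V(T,x^0)=J$. After rescaling time to $[0,1]$, it is an infimum of functions with locally uniform $C^2$ bounds. Hence it is locally semiconcave for $\tau>0$. By Alexandrov's theorem, for almost every $(T,x^0)$ there exist $\mu,p,\Lambda$ with
$$V(\tau,y)\ge J+\mu(\tau-T)+p(y-x^0)-\tfrac\Lambda2\big((\tau-T)^2+|y-x^0|^2\big)$$
for all $\tau\ge0$ and all $y$. Put
$$\begin{aligned}h_0(t,y)&=(\mu+1)t-p(y-x^0)+\Lambda\big(t^2+|y-x^0|^2\big),\\ h_1(t,y)&=(\chi h)(y)-(\mu+1)(t-T)+\Lambda(t-T)^2.\end{aligned}$$
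Then (3.1) holds for the field $(1,\chi f)$ with $\ell=1$ and $c_*=J+T$. As in the proof of Theorem 3.4, we obtain $\varphi$ and a polynomial $\hat\varphi$ such that, with $\varepsilon=Cd^{-2}$,
$$1+\varepsilon-\hat\varphi_t-\hat\varphi_xf\in\mathcal M_d',\qquad\hat\varphi(0,x^0)\le\varepsilon.$$

On the ball of radius $2\rho'$, the function $h_1$ equals a polynomial $H_1$. Outside this ball, interpolate between $h_1$ and a large constant. This gives a tame function $\tilde H_1$ with $\tilde H_1+\varphi-c_*\ge0$. Apply Proposition 3.3(c) to the columns $F=(H_1,1)$ and $\tilde F=(\tilde H_1,1)$, with $q=(1,\varphi-c_*)$ and $\delta=0$. We use the same $N$ and $\hat\varphi$ in both applications. After increasing $C$, Lemma 2.1 gives
$$H_1+\hat\varphi-c_*+\varepsilon\in\mathcal M_d'.$$
Setting $t=T$ shows that $v=J+t-\hat\varphi+\varepsilon(t-T-1)$ is feasible. Its value satisfies $v(0,x^0)\ge J-(T+2)\varepsilon$. $\square$

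## 4. The rate for bang-bang controls.

We return to problem (2.1), (2.2). Let $(x,u)$ be an optimal process in the interior of $X$. Suppose that $u$ is piecewise constant, with switching points $0<t_1<\dots<t_s<T$ and successive values $u^0,\dots,u^s$. We use the notation of [13]. Thus $H=\psi f$, and $[\,\cdot\,]^k$ denotes a jump at $t_k$. Let $\psi$ be a *normal multiplier*, that is,
$$\dot\psi=-H_x,\qquad\psi(t)f(x(t),u(t))=\min_{v\in U}\psi(t)f(x(t),v)=-1.$$
The switching function is $\sigma(t)=\psi(t)B(x(t))$, and
$$D^k(H)=-\dot\sigma(t_k\pm0)[u]^k\ge0.$$
The two one-sided values coincide. We call $t_k$ *regular* if $D^k(H)>0$. Finally, $y^k(t)$ vanishes for $t<t_k$ and solves $\dot y=f_xy$, $y(t_k)=[\dot x]^k$, for $t\ge t_k$. Note that $\psi y^k\equiv0$.

**4.1. Second order conditions and the upper bound.** Let $U$ be a polytope. For one normal multiplier, the SSC of [13, Theorem 3.3] read as follows.

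**(B1)** For $t\in[0,T]$ different from the $t_k$, the only minimizer of $\sigma(t)v$ on $U$ is $u(t)$. At $t_k$, the minimizers form the edge $[u^{k-1},u^k]$.

**(B2)** All switching points are regular.

**(B3)** For every $\xi\in\mathbb R^s\setminus\{0\}$ such that $\bar x=\sum\xi_ky^k$ vanishes at $T$,
$$\Omega(\xi)=\sum_{k=1}^s\Big(D^k(H)\xi_k^2+2[H_x]^k\bar x^k_{\rm av}\xi_k\Big)+\int_0^T\langle H_{xx}\bar x,\bar x\rangle\,dt>0.$$
Here $\bar x^k_{\rm av}$ is the mean of the one-sided limits of $\bar x$ at $t_k$.

THEOREM 4.1. *Let $U$ be a polytope. Suppose that the optimal process is unique, lies in the interior of $X$, and satisfies* (B1)–(B3) *with a normal multiplier. Then* (3.16) *holds with $\gamma=2$, and $T-T_d=O(d^{-2})$.*

*Proof.* Take $p^0=-\psi(0)$ and $p^1=\psi(T)$. It suffices to show that $T^\Lambda=T$ for large $\Lambda$. This is a penalized version of the sufficiency argument in [14], which we give for completeness.

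Suppose that there are trajectories $(\tilde x,\tilde u)$ on $[0,\tau]$ with $J_\Lambda<T$ along a sequence $\Lambda\to\infty$. We omit the index and pass to subsequences freely. Prolong $(x,u,\psi)$ slightly beyond $T$ with the control $u^s$. Put $\delta x=\tilde x-x$, $\delta u=\tilde u-u$, and
$$r=|\delta x(0)|+|\tau-T|+\|\delta u\|_{L^1(0,\tau)}>0.$$
By Lemma 2.2 and uniqueness, $\int\sigma\,\delta u\,dt\to0$. Condition (B1) then implies $r\to0$. Gronwall's inequality gives $\|\delta x\|_\infty\le Cr$. By Taylor's formula,
$$I:=\psi\,\delta x\Big|_0^\tau=\int_0^\tau\Big(\sigma\,\delta u+\big(H_x(\tilde u)-H_x(u)\big)\delta x+\tfrac12\langle H_{xx}\delta x,\delta x\rangle\Big)dt+O(r^3), \tag{4.1}$$
$$\psi(T)(\tilde x(\tau)-x^1)-\psi(0)\delta x(0)+\tau-T=I+O(r|\tau-T|). \tag{4.2}$$
The inequality $J_\Lambda<T$ therefore yields
$$I+\Lambda\big(|\delta x(0)|^2+|\tilde x(\tau)-x^1|^2\big)\le Cr|\tau-T|.$$
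Since $\sigma\,\delta u\ge0$, both $\int\sigma\,\delta u\,dt$ and $I$ are $O(r^2)$, and both endpoint deviations are $o(r)$. Then (4.2) gives $\tau-T=o(r)$. Consequently,
$$\|\delta u\|_1/r\to1,\qquad\delta x(\tau)=o(r),\qquad\limsup I/r^2\le0. \tag{4.3}$$

Write $\tilde u(t)$ as a measurable convex combination of the vertices of $U$, and fix small disjoint neighborhoods of the $t_k$. In the $k$th neighborhood, let $w_k$ be the weight of $u^k$ for $t<t_k$ and minus the weight of $u^{k-1}$ for $t>t_k$. Put $w_k=0$ elsewhere. Then $\delta u=\sum w_k[u]^k+e$, where by (B1) and (B2)
$$\sigma e\ge c|e|,\qquad\sigma[u]^kw_k=\big(D^k(H)+O(|t-t_k|)\big)|t-t_k||w_k|.$$
Thus $\|e\|_1$ and $\int|t-t_k||w_k|\,dt$ are $O(r^2)$. In particular, $w_k/r$ concentrates at $t_k$.

Let $\xi_k^-$ and $\xi_k^+$ be the limits of $r^{-1}\int|w_k|\,dt$ over $t<t_k$ and $t>t_k$, respectively. By (4.3), they are not all zero. Put $\xi_k=\xi_k^--\xi_k^+$. Since $|w_k|\le1$, on either side of $t_k$ we have $\int|t-t_k||w_k|\,dt\ge\frac12(\int|w_k|\,dt)^2$. Hence
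$$\liminf r^{-2}\int\sigma\,\delta u\,dt\ge\sum_kD^k(H)\Big(\tfrac12\xi_k^2+\xi_k^-\xi_k^+\Big).$$

Put $W_k(t)=r^{-1}\int_0^tw_k$. The derivative of $\delta x/r-\sum[\dot x]^kW_k$ equals $f_x\delta x/r$ up to a term that tends to zero in $L^1$. This function therefore converges uniformly, and $\delta x/r\to\bar x=\sum\xi_ky^k$ away from the $t_k$. By (4.3), $\bar x(T)=0$. Since $\int\dot W_kW_k\,dt\to\frac12\xi_k^2$, the middle term in (4.1), divided by $r^2$, tends to $\sum[H_x]^k\bar x^k_{\rm av}\xi_k$. We arrive at
$$\tfrac12\Omega(\xi)+\sum_kD^k(H)\xi_k^-\xi_k^+\le0.$$
By (B2) and (B3), all $\xi_k^\pm$ vanish, which is a contradiction. $\square$

**4.2. Regular switching points and the lower bound.** The obstruction is easy to see for an exact certificate. Suppose that a $C^2$ subsolution satisfies $\varphi(x^1)-\varphi(x^0)=T$. Then $-\varphi_x(x(t))$ is a normal multiplier. The nonnegative functions $1-\varphi_xf(\cdot,u^{k-1})$ and $1-\varphi_xf(\cdot,u^k)$ both vanish at $x(t_k)$, and so do their gradients. Their difference along the trajectory is $\pm\sigma[u]^k$. Hence $D^k(H)=0$ for this multiplier.

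A quantitative version must deal with polynomials whose derivatives are not bounded a priori. We use Bernstein's inequality [6, Chapter 4]. For a complex polynomial of degree at most $m$, it states that
$$|P(w)|\le\max_\pm\big|w\pm\sqrt{w^2-1}\big|^m\,\max_{[-1,1]}|P|,\qquad w\in\mathbb C. \tag{4.4}$$

LEMMA 4.2. *Let $c>0$ and $cm\ge3$. If a complex polynomial of degree at most $m$ satisfies $|P(z)|\le1+z^2$ on $[-cm,cm]$, then $|P|\le C(c)$ on the complex unit disc.*

*Proof.* Let $P_0$ be the affine function that agrees with $P$ at $\pm1$. Then $|P_0(z)|\le2+2|z|$, and the polynomial $P_1=(P-P_0)/(z^2-1)$ is bounded by $4$ for real $z$ with $2\le|z|\le cm$. The squares of the even and odd parts of $P_1$ are polynomials of degree at most $m$ in $\zeta=z^2$. They are bounded by $16$ on $[4,c^2m^2]$. Map this interval onto $[-1,1]$. The disc $|\zeta|\le1$ goes to a set within $O(m^{-2})$ of $-1$, where the factor in (4.4) is at most $(1+C/m)^m$. $\square$

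THEOREM 4.3. *Let an optimal process in the interior of $X$ have a piecewise constant control, a normal multiplier, and a regular switching point $t_k$.*

(a) *Suppose that $y^1(T),\dots,y^s(T),\dot x(T)$ span $\mathbb R^n$, and that $\mathcal T(x^0,y)+\mathcal T(y,x^1)$ is bounded for $y$ near $x(t_k)$. Then, for all $d$,*
$$T-T_d\ge\frac{c}{(d\log d)^2}.$$

(b) *Suppose that each of the two families*
$$y^1(t_k),\dots,y^{k-1}(t_k),\ \dot x(t_k-0)\qquad\text{and}\qquad y^{k+1}(T),\dots,y^s(T),\ \dot x(T)$$
*spans $\mathbb R^n$. Then, for all $d$,*
$$T-T_d\ge\frac{c}{d^2}.$$

*Both bounds remain true if $T_d$ is replaced by the supremum over all polynomial subsolutions of degree at most $2d$.*

*Proof.* Put $x^*=x(t_k)$, and let $\eta=1/(d\log d)$ in case (a) and $\eta=1/d$ in case (b). If the assertion fails, then by monotonicity in $d$ there are subsolutions $\varphi$ of degree at most $2d$, along a sequence $d\to\infty$, with
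$$\varphi(x^0)=0,\qquad0\le\Delta:=T-\varphi(x^1)=o(\eta^2).$$

*Step* 1: *Bounds for $\varphi$.* By (2.3),
$$T-\Delta-\mathcal T(y,x^1)\le\varphi(y)\le\mathcal T(x^0,y).$$
In case (a), the $\varphi$ are thus uniformly bounded near $x^*$.

In case (b), the implicit function theorem lets us join $x^0$ to any $y$ near $x^*$, and $y$ to $x^1$, by changing the durations of the arcs smoothly. Since $\psi f=-1$ on every arc, the two travel times are $t_k-\psi(t_k)(y-x^*)$ and $T-t_k+\psi(t_k)(y-x^*)$, up to $O(|y-x^*|^2)$. Therefore
$$|\varphi(y)-t_k+\psi(t_k)(y-x^*)|\le\Delta+C|y-x^*|^2. \tag{4.5}$$

In both cases, (4.4) applied in each variable gives
$$|\varphi(x^*+z)|\le Ce^{Cd|z|},\qquad z\in\mathbb C^n. \tag{4.6}$$

*Step* 2: *An exchange of two short arcs.* Let $\tau_0,\dots,\tau_s$ be variable durations of the arcs, close to the reference values $\hat\tau_j$. For small real $\alpha,\beta$ of either sign, replace the two arcs adjacent to $t_k$ by four arcs:

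| control | $u^{k-1}$ | $u^k$ | $u^{k-1}$ | $u^k$ |
|---|---|---|---|---|
| duration | $\tau_{k-1}-\beta$ | $\alpha$ | $\beta$ | $\tau_k-\alpha$ |

A negative duration means that the flow is run backward. The endpoint $E(\tau,\alpha,\beta)$ is real analytic, and it equals $x^1$ if $\tau=\hat\tau$ and $\alpha\beta=0$. In both cases, $E_\tau$ has rank $n$. Restrict $\tau$ to a suitable $n$-dimensional affine subspace through $\hat\tau$. The implicit function theorem then gives an analytic solution $\tau(\alpha,\beta)$ of $E=x^1$ that equals $\hat\tau$ on both axes.

Put $\Theta=\sum\tau_j(\alpha,\beta)-T$. At $(\hat\tau,0,\beta)$ with $\beta\ge0$ we have
$$\psi(T)E_{\tau_j}=-1,\qquad\psi(T)E_\alpha=\sigma(t_k-\beta)[u]^k.$$
Hence $\Theta_\alpha(0,\beta)=\sigma(t_k-\beta)[u]^k$. Since $\Theta$ vanishes on the axes,
$$\Theta(\alpha,\beta)=\alpha\beta\big(D^k(H)+O(|\alpha|+|\beta|)\big). \tag{4.7}$$

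Let $Y_1,Y_2,Y_3$ be the three junction points of the four arcs. Let $\theta_0$ be the time from $x^0$ to $Y_1$, and $\theta_1$ the time from $Y_3$ to $x^1$. These are analytic functions of $(\alpha,\beta)$ that do not depend on $d$, and $Y_i(0,0)=x^*$. Define
$$\begin{aligned}S_1&=\theta_0-\varphi(Y_1),&S_2&=\alpha-\varphi(Y_2)+\varphi(Y_1),\\ S_3&=\beta-\varphi(Y_3)+\varphi(Y_2),&S_4&=\theta_1-\varphi(x^1)+\varphi(Y_3).\end{aligned}$$
All arcs lie in $X$. Since $\varphi$ is a subsolution, for all small real $\alpha,\beta$ we have
$$S_1\ge0,\quad\alpha S_2\ge0,\quad\beta S_3\ge0,\quad S_4\ge0,\qquad\sum S_i=\Delta+\Theta. \tag{4.8}$$
In particular,
$$0\le S_i\le\Delta+C\alpha\beta\qquad\text{for }\alpha,\beta\ge0. \tag{4.9}$$

In case (b), (4.5) shows that $S_i$ differs by $O(\Delta+\alpha^2+\beta^2)$ from an analytic function independent of $d$. Letting $d\to\infty$ in (4.9), we see that this function has no constant or linear terms. Thus, in case (b),
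$$|S_i|\le C(\Delta+\alpha^2+\beta^2)\qquad\text{for }\alpha,\beta\text{ of either sign}. \tag{4.10}$$

*Step* 3: *Rescaling.* We claim that the functions $\tilde S_i(\alpha,\beta)=\eta^{-2}S_i(\eta\alpha,\eta\beta)$ are uniformly bounded on the complex unit bidisc.

By (4.6), there is $r_0>0$ such that $|S_i|\le Ce^{Cdr}$ on the bidisc of radius $2r$ for every $r\le r_0$. Let $m=\lceil C'dr\rceil$ with $C'$ large. By Cauchy's inequalities, the Taylor polynomial of $S_i$ of degree $m$ differs from $S_i$ by at most $Ce^{-3dr}$ on the bidisc of radius $r$. Take $r=(\log d)/d$ in case (a) and $r=r_0$ in case (b). The error is then $o(\eta^2)$. It suffices to bound the rescaled Taylor polynomial $P_i$.

In case (a), we have $r/\eta=\log^2d\ge c^2m^2$. By (4.9),
$$|P_i(\alpha^2,\beta^2)|\le C(1+\alpha^2)(1+\beta^2)\qquad\text{on }[-cm,cm]^2.$$
In case (b), we have $r/\eta\ge cm$, and (4.10) gives the same bound for $P_i(\alpha,\beta)$. Lemma 4.2, applied first in $\alpha$ and then in $\beta$, proves the claim.

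*Step* 4: *Passage to the limit.* By Montel's theorem, a subsequence of the $\tilde S_i$ converges to holomorphic functions on the open unit bidisc. By (4.9) and $\Delta=o(\eta^2)$, the limits vanish on the positive half-axes, and hence on the whole axes. They can therefore be written as $\alpha\beta\,G_i(\alpha,\beta)$ with holomorphic $G_i$.

The sign conditions in (4.8) pass to the limit. On the quadrants where $\alpha\beta<0$, they force $G_i(0,0)\le0$ for all four indices. But (4.7) and (4.8) give $\sum G_i=D^k(H)>0$, which is a contradiction. $\square$

Combining the two theorems, we obtain the rate.

COROLLARY 4.4. *Let the assumptions of Theorem* 4.1 *hold. If some switching point satisfies the conditions of Theorem* 4.3(a), *then*
$$\lim_{d\to\infty}\frac{\log(T-T_d)}{\log d}=-2.$$
*If some switching point satisfies the conditions of Theorem* 4.3(b), *then*
$$cd^{-2}\le T-T_d\le Cd^{-2}. \tag{4.11}$$

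For $n=2$, the rank conditions are easy to check. Since $\psi y^j=0$ and $\psi\dot x=-1$, any nonzero $y^j$ is linearly independent of $\dot x$. Hence the conditions of Theorem 4.3(b) hold with $k=2$ as soon as $s\ge3$ and the jumps $[\dot x]^1$, $[\dot x]^s$ are nonzero.

## 5. Examples.

In this section, $X$ is a sufficiently large disc centered at the origin, and $U$ is described by the inequalities $1-u_j^2\ge0$. Then (A1) and (A2) hold. For the first two systems, it is classical that an extremal ending at the origin is the unique time-optimal process; cf. [15].

**5.1. The harmonic oscillator.** Consider
$$\dot x_1=x_2,\qquad\dot x_2=-x_1+u,\qquad|u|\le1,\qquad x^1=0.$$
The switching function $\sigma=\psi_2$ is a sinusoid. Take any optimal trajectory with at least three switching points and with $\sigma(0)\ne0$, $\sigma(T)\ne0$. Since $H(T)=-|\sigma(T)|$, the multiplier is normal after scaling.

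The zeros of $\sigma$ are simple, so (B1) and (B2) hold. We have $H_{xx}=0$ and $[H_x]^k=0$, so $\Omega=\sum D^k(H)\xi_k^2$ and (B3) holds. By Corollary 4.4, the error has the exact order (4.11).

**5.2. The double integrator.** The system
$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad|u|\le1,\qquad x^1=0$$
is used as a test case in [10]. If $x^0$ is not on the switching curve, the optimal control has one switching point, and $\sigma$ is a nonconstant affine function. Conditions (B1)–(B3) hold as before, and $y^1(T),\dot x(T)$ span the plane.

Any two points of a bounded set can be joined through the origin in bounded time and within a bounded region. Thus Theorem 4.3(a) applies for large $X$, and
$$\frac{c}{(d\log d)^2}\le T-T_d\le\frac{C}{d^2}.$$

**5.3. A problem with two optimal controls.** The last example shows that uniqueness cannot be omitted in Theorem 4.1, and that Corollary 3.5(a) is sharp for $\gamma=1$. Consider
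$$\dot x_1=(1+x_2^2)u_1,\qquad\dot x_2=u_2,\qquad|u_1|,|u_2|\le1,\qquad x^0=(0,0),\quad x^1=(\tfrac83,0).$$
If $x_2(\tau)=z$, then $|x_2(t)|\le\min(t,\tau-t+|z|)$, and equality can be attained. The largest possible value of $x_1(\tau)$ is therefore
$$\tau+\frac{(\tau+|z|)^3}{12}-\frac{|z|^3}{3}.$$
It follows that $T=2$ and that
$$\mathcal T\big(x^0,(\tfrac83,z)\big)=2-\tfrac12|z|+O(z^2).$$
There are two optimal processes, mirror images of each other. Each has $u_1=1$ and one switching of $u_2$ at $t=1$. For the upper one, $\psi_1=-\frac12$, $\dot\psi_2=x_2$, and $\psi_2(1)=0$. Thus (B1) and (B2) hold, and (B3) is vacuous because $y^1(T)\ne0$.

The velocity sets contain the unit disc. Hence $\mathcal T$ is Lipschitz, and Corollary 3.5(a) gives $T-T_d=O(1/d)$.

Conversely, let $\varphi$ be a subsolution of degree at most $2d$ with $\varphi(x^0)=0$. Then $|\varphi_{x_2}|\le1$ on $X$. Bernstein's inequality for derivatives [6, Chapter 4] yields $|\varphi_{x_2x_2}|\le Cd$ near $x^1$. By (2.3),
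$$\varphi(x^1)\le\tfrac12\Big(\varphi(\tfrac83,z)+\varphi(\tfrac83,-z)\Big)+Cdz^2\le2-\tfrac12|z|+C'dz^2.$$
Choosing $z$ to be a small multiple of $1/d$, we obtain
$$c/d\le T-T_d\le C/d.$$

## 6. Conclusion.

We have bounded the error of the semidefinite relaxations of a polynomial time-optimal problem by the error of the quadratic penalty method plus $C\Lambda/d^2$. With inactive state constraints, the upper bound on the error is governed by the behavior of the minimal time near the given endpoints. Its exponent depends neither on the dimension nor on the smoothness of the value function elsewhere. For a unique bang-bang optimum, the SSC of [13] with one normal multiplier give the error $O(d^{-2})$. Under the two-sided rank condition of Theorem 4.3(b), certifying global optimality to accuracy $\varepsilon$ requires an order proportional to $\varepsilon^{-1/2}$, and such an order suffices.

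Several questions remain open. We do not know whether the logarithm in Theorem 4.3(a) can be removed, or whether the exponent in Corollary 3.5(b) is optimal for active state constraints. The general form of the SSC in [13], in which the multiplier may depend on the critical direction, is not covered by Theorem 4.1. Finally, we have not tracked how the constants depend on the dimension and the horizon.

## REFERENCES

[1] A. A. Agrachev and M. Motta, *Second order optimality conditions for piecewise regular extremals in optimal control*, preprint, arXiv:2607.10434, 2026.

[2] A. A. Agrachev, G. Stefani, and P. Zezza, *Strong optimality for a bang-bang trajectory*, SIAM J. Control Optim., 41 (2002), pp. 991–1014.

[3] L. Baldi and B. Mourrain, *On the effective Putinar's Positivstellensatz and moment approximation*, Math. Program., 200 (2023), pp. 71–103.

[4] P. Bernard, *Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds*, Ann. Sci. École Norm. Sup. (4), 40 (2007), pp. 445–452.

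[5] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[6] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer-Verlag, Berlin, 1993.

[7] K. Fang and H. Fawzi, *The sum-of-squares hierarchy on the sphere and applications in quantum information theory*, Math. Program., 190 (2021), pp. 331–360.

[8] A. Fathi and A. Siconolfi, *Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation*, Invent. Math., 155 (2004), pp. 363–388.

[9] M. Korda, D. Henrion, and C. N. Jones, *Convergence rates of moment-sum-of-squares hierarchies for optimal control problems*, Systems Control Lett., 100 (2017), pp. 1–5.

[10] J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat, *Nonlinear optimal control via occupation measures and LMI-relaxations*, SIAM J. Control Optim., 47 (2008), pp. 1643–1666.

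[11] J. B. Lasserre and T. Netzer, *SOS approximations of nonnegative polynomials via simple high degree perturbations*, Math. Z., 256 (2007), pp. 99–112.

[12] M. Laurent and L. Slot, *An effective version of Schmüdgen's Positivstellensatz for the hypercube*, Optim. Lett., 17 (2023), pp. 515–530.

[13] H. Maurer and N. P. Osmolovskii, *Second order sufficient conditions for time-optimal bang-bang control*, SIAM J. Control Optim., 42 (2004), pp. 2239–2263.

[14] A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Transl. Math. Monogr. 180, AMS, Providence, RI, 1998.

[15] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, New York, 1962.

[16] C. Schlosser, M. Tacchi, and A. Lazarev, *Convergence rates for the moment-SoS hierarchy*, preprint, arXiv:2402.00436, 2024.

[17] L. Slot, *Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel*, SIAM J. Optim., 32 (2022), pp. 2612–2635.

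[18] G. Stengle, *Complexity estimates for the Schmüdgen Positivstellensatz*, J. Complexity, 12 (1996), pp. 167–174.

[19] R. Vinter, *Convex duality and nonlinear optimal control*, SIAM J. Control Optim., 31 (1993), pp. 518–538.
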